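\documentclass[journal,twoside,web]{ieeeconf}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\begin{document}
\title{Expanding-Window Parallel Policy-Gradient Method for Feedback Controllers Beyond Exponential Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Policy gradients of nonlinear feedback controllers can be evaluated in parallel over time by Gauss--Newton (GN) iterations and associative scans. Nguyen and Cui proved that a clipped GN iteration converges at a horizon-independent linear rate if the closed loop is globally asymptotically and locally exponentially stable. Their guarantee halves the error about once per settling time. This letter replaces clipping by an expanding window with one sufficiently small parameter, at the same cost per iteration. For bounded trajectories and a power-bounded linearization, we bound the iteration count by the energy of the decay envelope plus logarithmic terms. If the nonlinearity has effective degree $p+1$ and the state decays like $k^{-1/p}$, convergence is linear uniformly in the horizon, without exponential stability. If the decay has an additional exponential factor of rate $\gamma$, accuracy $\epsilon$ takes $\mathcal O(\log(2+1/\gamma))+\log_2\log_2(1/\epsilon)$ iterations. The constants depend on derivative and decay bounds, but not on the horizon, $\gamma$, or the sampling period. Every closed loop admitted by Nguyen and Cui is covered. Among deterministic black-box methods in high dimension, the linear rate and the dependence on the energy are optimal up to constants.
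\end{abstract}

\begin{keywords}
Nonlinear control, policy gradient, parallel computing, Gauss--Newton method, critical stability.
\end{keywords}

\section{Introduction}
Tuning a structured feedback controller by gradient descent requires many long simulations of the closed loop. These are most expensive when the state settles slowly, because the sampling period is short, the stability margin is small, or the equilibrium is not exponentially stable at all. The last situation cannot always be designed away. If the linearized plant has an uncontrollable mode on the unit circle, no smooth feedback gives exponential stability.

Newton's method can be applied to a whole trajectory at once \cite{bellen}. In DEER \cite{lim} and DeepPCR \cite{danieli}, a GN step on a horizon $T$ is an affine recursion, which can be solved in parallel depth $\mathcal O(\log T)$ \cite{blelloch}. The iteration terminates after at most $T$ steps \cite{gonzalez24}. Better guarantees have relied on exponential decay. Exponential bounds on Jacobian products control the conditioning of the problem \cite{gonzalez25}. In continuous time they give a horizon-independent Polyak--\L{}ojasiewicz constant and geometric convergence of the Jacobi iteration \cite{lu}. They also give local rates for Broyden updates \cite{tanoh}, with the time to enter the local regime left open.

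The closest result is due to Nguyen and Cui \cite[Theorem~3.3]{nc}. Under global asymptotic stability (GAS) and local exponential stability (LES), their clipped GN iteration halves its error every $b$ steps, where $b$ is independent of $T$. Switching to full GN steps then gives quadratic convergence. This leaves two limitations. The proof needs LES, and $b$ is of the order of the settling time, counted in samples. The second limitation belongs to the iteration itself, as Proposition~\ref{prop:clip} below shows.

In this paper, we keep the full Jacobian but reset the estimate to the equilibrium beyond a moving front. At each iteration the front advances by one window, on which the linearization at the origin is a good predictor. The key observation is that the windows grow geometrically even when the state decays only polynomially, provided that the decay matches the degree of the nonlinearity. Meanwhile, quadratic convergence on earlier windows outweighs the amplification of errors from one window to the next.

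The main contributions are as follows. The upper bounds assume a window parameter below an explicit threshold.
\begin{enumerate}
\item For bounded trajectories of a smooth closed loop with power-bounded linearization, we give an explicit error bound that is uniform in the horizon (Theorem~\ref{thm:main}).
\item When the decay matches the order of the nonlinearity, we obtain a horizon-independent linear rate without LES. With additional exponential decay, the error becomes doubly exponentially small after a number of iterations that is logarithmic in the inverse margin and independent of the sampling period, for fixed derivative and decay bounds (Theorem~\ref{thm:rates}). The hypotheses are strictly weaker than those of \cite{nc}.
\item In high dimension, no deterministic black-box method improves the linear rate or the energy term by more than constant factors in the iteration count (Theorem~\ref{thm:lower}).
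\end{enumerate}

Several ingredients have precedents. Adaptive windows are used in waveform relaxation \cite{klus}, and resetting diverged states appears in \cite{gonzalez24}. Opening a window before its predecessors have converged is the idea of the diagonal Picard method of \cite{zhou}. Our treatment of nonresonant quadratic terms adapts the summation by parts of averaging theory \cite{sanders}, and our lower bound uses hidden directions as in \cite{nemirovski}. Three analytical examples conclude the letter.

\section{Policy Optimization Beyond Exponential Stability}
As in \cite{nc}, consider the closed loop
\[
x_{k+1}=F(x_k,\theta):=f(x_k)+g(x_k)\pi(x_k,\theta),
\]
where $F$ is smooth, $F(0,\theta)=0$, and $x_0$ and $\theta$ range over compact sets $\Omega\subset\R^n$ and $\Theta$. For a smooth stage cost $l$, the gradient of $\mathcal J_T=\sum_{k=0}^Tl(x_k,\theta)$ is
\begin{equation}\label{eq:grad}
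\begin{aligned}
\nabla_\theta\mathcal J_T&=\sum_{k=0}^T\bigl(\nabla_\theta l(x_k)+\nabla_\theta F(x_k)^\top\lambda_{k+1}\bigr),\\
\lambda_k&=\nabla l(x_k)+\nabla F(x_k)^\top\lambda_{k+1},\quad\lambda_{T+1}=0.
\end{aligned}
\end{equation}
Here and below $\theta$ is suppressed, and $\nabla$ differentiates in the state. Given the states, one scan yields the costates, so the difficulty lies in the state pass.

We write $\|\cdot\|$ for the Euclidean norm and the induced multilinear norms, $F^k$ for the $k$-fold composition, and
\[
A:=\nabla F(0),\qquad\sigma_k:=\sup_{r\ge k}\|x_r\|.
\]
The number $h\in(0,1]$ is the sampling period. For a system with no distinguished time scale, take $h=1$.

\begin{definition}\label{def:order}
Let $p,M,L,R\ge1$. The closed loop has \emph{order $p$} if, for all $x_0\in\Omega$, $\theta\in\Theta$, and $k\ge0$,
\[
\|x_k\|\le R,\qquad\|A^k\|\le M,
\]
and one of the following holds for all $\theta\in\Theta$ and $\|z\|\le R+1$:
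\begin{itemize}
\item[(a)] $\|\nabla^2F(z)\|\le Lh\|z\|^{p-1}$;
\item[(b)] $p=2$, $\|\nabla^2F(z)\|\le Lh$, $\|\nabla^3F(z)\|\le Lh$, and $\|\nabla^2(F^k)(0)\|\le M$ for all $k\ge0$.
\end{itemize}
\end{definition}

Every smooth closed loop with bounded trajectories and bounded powers of $A$ has order $1$. Case (b) allows quadratic terms whose effect does not accumulate, so that the nonlinearity is effectively cubic. We define the \emph{energy} of the envelope $\sigma$ by
\[
E(t):=h\sum_{k=1}^t\sigma_k^p.
\]
Some results also use the decay condition
\begin{equation}\label{eq:decay}
\sigma_k^p\le\frac{D\exp(-\gamma hk)}{1+hk}\quad\text{for all }k\ge0,
\end{equation}
where $D\ge1$ and $\gamma\in[0,1]$. The value $\gamma=0$ is allowed. These conditions cover the setting of \cite{nc} and the classical nondegenerate critical cases.

\begin{proposition}\label{prop:class}
Let $h=1$.

(i) If the origin is GAS and LES for every $\theta\in\Theta$, then the closed loop has order $1$, and \eqref{eq:decay} holds on $\Omega\times\Theta$ with some $\gamma>0$.

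(ii) Let $\Theta=\{\theta\}$ and let the origin be GAS. Suppose the spectrum of $A$ lies in the open unit disk except for a simple eigenvalue $1$, or a simple eigenvalue $-1$, or a simple pair $\mu,\bar\mu$ with $|\mu|=1$, $\mu^3\ne1$, and $\mu^4\ne1$. Suppose the cubic coefficient of the normal form on the center manifold (the first Lyapunov coefficient in the last case) is nonzero. Then the closed loop has order $2$, and \eqref{eq:decay} holds on $\Omega$ with $\gamma=0$.
\end{proposition}

\begin{proof}
(i) The proofs of \cite[Lemma~3.2 and Theorem~3.4]{nc}, applied to $\Omega\cup\{0\}$, give $\|A^k\|,\|x_k\|\le Cc^k$ with uniform constants $C$ and $c<1$. Any $\gamma\in(0,1]$ with $c<\exp(-\gamma)$ works, and $L$ exists by compactness.

(ii) The powers of $A$ are bounded. With $H:=\nabla^2F(0)$,
\[
\nabla^2(F^k)(0)[u,v]=\sum_{r<k}A^{k-1-r}H[A^ru,A^rv].
\]
Split each of the three powers of $A$ into its stable and center parts. A sum containing a stable part is bounded by a geometric series. The other sums are multiples of $\mu_3^{k-1}\sum_{r<k}(\mu_1\mu_2/\mu_3)^r$, where $\mu_1,\mu_2,\mu_3$ are eigenvalues of modulus one. These are bounded unless $\mu_1\mu_2=\mu_3$, which happens only for the eigenvalue $1$. In that case the multiple is proportional to the quadratic coefficient of the scalar map on the center manifold, which vanishes by stability. Thus (b) holds.

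By the reduction principle \cite{carr}, all trajectories starting near the stable origin stay within $Cc^k$, $c<1$, of trajectories on the center manifold. There the normal form \cite{kuznetsov} gives $|z_{k+1}|=|z_k|(1-c_3|z_k|^2+\mathcal O(|z_k|^3))$ with $c_3\ne0$, and stability forces $c_3>0$. Hence $|z_k|^{-2}$ grows at least linearly. GAS and compactness of $\Omega$ bound the duration and size of the initial transient.
\end{proof}

\section{Parallelized Evaluation of the Policy Gradient}
Unless stated otherwise, the closed loop has order $p$. Set
\begin{equation}\label{eq:const}
\begin{gathered}
K:=M^2+2ML(R+1)^{p-1},\qquad\Gamma:=2K(R+2),\\
a_*:=(128\,\Gamma K^2M^2)^{-1},
\end{gathered}
\end{equation}
and fix a window parameter $0<a\le a_*$.

\subsection{The Expanding-Window GN Iteration}
A window of $m$ samples is assigned the amplitude
\[
\rho(m):=(hm)^{-1/p}.
\]
Start from $t_0:=0$, $m_{-1}:=\lceil1/h\rceil$, and $\xi^{(0)}_k:=A^kx_0$, the GN step linearized at the equilibrium. For $i=0,1,\ldots$, choose
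\begin{equation}\label{eq:rule}
m_i:=\max\Bigl(\{1\}\cup\bigl\{m\le2m_{i-1}:\|\xi^{(i)}_{t_i}\|\le a\rho(m)\bigr\}\Bigr),
\end{equation}
where $m$ ranges over positive integers, and advance the front to $t_{i+1}:=t_i+m_i$. Put $z_k:=\xi_k^{(i)}$ for $k<t_{i+1}$ and $z_k:=0$ otherwise, and solve
\begin{equation}\label{eq:update}
\xi^{(i+1)}_{k+1}=F(z_k)+\nabla F(z_k)\bigl(\xi^{(i+1)}_k-z_k\bigr),\quad\xi_0^{(i+1)}=x_0.
\end{equation}
Each iteration costs one parallel evaluation of $F$ and $\nabla F$ and one associative scan, as in \cite{nc}. By construction,
\begin{equation}\label{eq:free}
\xi_k^{(i)}=A^{k-t_i}\xi^{(i)}_{t_i},\qquad k\ge t_i.
\end{equation}

We analyze the iteration on all $k\ge0$. The recursion is causal, so the iterates on a finite horizon $T$ are restrictions of these. Once $t_i\ge T$, rule \eqref{eq:rule} is no longer needed and \eqref{eq:update} is the full GN step. Write $e^{(i)}_k:=\xi_k^{(i)}-x_k$ and $\|e\|_\infty:=\sup_{k\ge0}\|e_k\|$.

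\subsection{Local Convergence Analysis on One Window}
Fix $m\ge1$, put $\rho:=\rho(m)$, and index the window from zero. For $0\le\ell\le m$, define the norm
\[
|u|_\ell:=\max_{k\le\ell}\|u_k\|+\beta\rho\sum_{k<\ell}\|u_{k+1}-Au_k\|,
\]
where $\beta=0$ in case (a) and $\beta=1$ in case (b). It is nondecreasing in $\ell$, and $|(A^kv)_k|_\ell\le M\|v\|$. For sequences $z,u,v$, let
\[
\B_z(u,v)_k:=\sum_{r<k}A^{k-1-r}\nabla^2F(z_r)[u_r,v_r].
\]
The first lemma bounds this operator. In case (b), a termwise estimate would give only $\mathcal O(\rho^{-2})$, which is too weak for long windows.

\begin{lemma}\label{lem:bilinear}
Let $1\le\ell\le m$ and $\|z_k\|\le R+1$ for $k<\ell$. If $m\ge2$, assume also $\|z_k\|\le\rho$ for $k<\ell$. Then
\[
|\B_z(u,v)|_\ell\le(K/\rho)\,|u|_{\ell-1}|v|_{\ell-1}.
\]
\end{lemma}

\begin{proof}
Normalize $|u|_{\ell-1}=|v|_{\ell-1}=1$, and recall that $hm=\rho^{-p}$.

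\emph{Case (a).} For $m\ge2$, each entry is at most $mMLh\rho^{p-1}=ML/\rho$. For $m=1$, it is at most $Lh(R+1)^{p-1}$, and $h\le h^{1/p}=1/\rho$.

\emph{Case (b).} The second term of $|\B_z(u,v)|_\ell$ is at most $\rho mLh=L/\rho$. If $\rho\ge1$, the first term is at most $mMLh\le ML/\rho$, and we are done. Suppose $\rho<1$, so that $m\ge2$. Replacing every $\nabla^2F(z_r)$ by $H:=\nabla^2F(0)$ changes each entry by at most $mMLh\rho=ML/\rho$.

Let $H_r:=\nabla^2(F^r)(0)$. Then $H_0=0$, and the chain rule for $F^r\circ F$ gives $A^rH[u,v]=H_{r+1}[u,v]-H_r[Au,Av]$ for vectors $u,v$. Summation by parts yields, for $1\le k\le\ell$,
\begin{multline*}
\sum_{r<k}A^{k-1-r}H[u_r,v_r]=H_k[u_0,v_0]\\
+\sum_{r=1}^{k-1}H_{k-r}[u_r-Au_{r-1},v_r]\\
+\sum_{r=1}^{k-1}H_{k-r}[Au_{r-1},v_r-Av_{r-1}].
\end{multline*}
Write $|u|_{\ell-1}=u'+\rho u''$ for the two terms of the norm, and likewise for $v$. The right-hand side is at most $M^2(u'v'+u''v'+u'v'')\le M^2/\rho$. The total is at most $(M^2+ML+L)/\rho\le K/\rho$.
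\end{proof}

The next lemma controls the predictor \eqref{eq:free} and one GN step.

\begin{lemma}\label{lem:window}
Let $x_0,\ldots,x_m$ be consecutive exact states, reindexed from zero. If $m\ge2$, assume $2KM\|x_0\|\le\rho$.

(i) If $m\ge2$, then $|x|_m\le2M\|x_0\|$ and
\[
|x-(A^kx_0)_k|_m\le2KM^2\|x_0\|^2/\rho.
\]

(ii) Let $\|z_k\|\le R+1$ for $k<m$ and, if $m\ge2$, let $|z|_{m-1}\le\rho/(2K)$. If $y_{k+1}=F(z_k)+\nabla F(z_k)(y_k-z_k)$ for $k<m$, then
\[
|y-x|_m\le\tfrac\Gamma2\|y_0-x_0\|+(K/\rho)\,|z-x|_{m-1}^2.
\]
Moreover, every product of consecutive matrices $\nabla F(z_k)$, $k<m$, has norm at most $\Gamma/2$.
\end{lemma}

\begin{proof}
(i) Taylor's formula and variation of constants give
\[
x=(A^kx_0)_k+\int_0^1(1-s)\B_{sx}(x,x)\,ds.
\]
Suppose $|x|_{\ell-1}\le2M\|x_0\|$, which holds for $\ell=1$. This bound is at most $\rho$, so Lemma~\ref{lem:bilinear} shows that the integral has $|\cdot|_\ell$-norm at most $2KM^2\|x_0\|^2/\rho\le M\|x_0\|$. Induction on $\ell$ proves both claims.

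(ii) Put $w:=y-x$ and $e:=z-x$. Then
\[
w_{k+1}=\nabla F(z_k)w_k+F(z_k)-F(x_k)-\nabla F(z_k)e_k,
\]
and hence
\[
w=(A^kw_0)_k+\int_0^1\bigl(\B_{sz}(z,w)-s\,\B_{x+se}(e,e)\bigr)ds.
\]
By (i) and convexity, Lemma~\ref{lem:bilinear} applies to both terms:
\[
|w|_m\le M\|w_0\|+\frac K\rho|z|_{m-1}|w|_{m-1}+\frac K{2\rho}|e|_{m-1}^2.
\]
For $m\ge2$, the middle term is at most $|w|_m/2$ and can be absorbed. For $m=1$, we have $\rho\ge1$, so it is at most $K(R+1)\|w_0\|$. Both $2M$ and $M+K(R+1)$ are at most $\Gamma/2$, which proves the estimate. The same computation for $w_{k+1}=\nabla F(z_k)w_k$, started at any point of the window and with the same $\rho$, bounds the products.
\end{proof}

\subsection{Global Convergence Analysis}
Window $j$ consists of the times $t_j\le k<t_{j+1}$. Call it \emph{doubled} if $m_j=2m_{j-1}$ and \emph{short} otherwise. With $\rho_j:=\rho(m_j)$, rule \eqref{eq:rule} gives $\rho_{j-1}\le2\rho_j$. Define
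\[
\delta_j:=\begin{cases}4\Gamma\bigl(2KM\|x_{t_j}\|/\rho_j\bigr)^2,&m_j\ge2,\\0,&m_j=1,\end{cases}
\]
and let $q_{-1}:=0$ and $q_j:=\max\{\delta_j,q_{j-1}^2\}$. The following lemma shows that the error bound on every open window is squared at each iteration, although the initial state of the window is still inexact.

\begin{lemma}\label{lem:pipe}
For every $j\ge0$, the following hold.

(i) We have $a\rho_j\le4R$. If window $j$ is short, then $a\rho_j\le4\|x_{t_j}\|$. If $m_j\ge2$, then $\|x_{t_j}\|\le2a\rho_j$.

(ii) We have $\delta_j\le q_j\le a/2$.

(iii) For $i\ge j$ and $k$ in window $j$,
\[
\|e_k^{(i)}\|\le\rho_j\,q_j^{2^{i-j}}/(4\Gamma K).
\]
\end{lemma}

\begin{proof}
Using the norms of window $j$, indexed from $t_j$, set
\[
\varepsilon_j^{(j)}:=\frac{2K}{\rho_j}|e^{(j)}|_{m_j-1},\qquad
\varepsilon_j^{(i)}:=\frac{2K}{\rho_j}|e^{(i)}|_{m_j}\quad(i>j).
\]
Let $\varepsilon_{-1}^{(i)}:=0$ and $d_j:=q_j/(2\Gamma)$, so that $d_{j-1}^2\le d_j/(2\Gamma)$. We prove (i), (ii), and
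\begin{equation}\label{eq:claim}
\varepsilon_j^{(i)}\le d_j^{2^{i-j}},\qquad i\ge j,
\end{equation}
by induction on $j$. Statement (iii) follows from \eqref{eq:claim}.

\emph{Window length.} For $j\ge1$ and $i\ge j$, the norm defining $\varepsilon_{j-1}^{(i)}$ includes the time $t_j$. Also $e_0^{(i)}=0$. Hence
\begin{equation}\label{eq:boundary}
(2K/\rho_j)\|e^{(i)}_{t_j}\|\le2\varepsilon_{j-1}^{(i)},\qquad i\ge j\ge0.
\end{equation}
The induction hypothesis therefore gives $\|e^{(j)}_{t_j}\|\le a\rho_j/4$.

If window $j$ is short, then \eqref{eq:rule} rejected $m_j+1$, so $\|\xi_{t_j}^{(j)}\|>a\rho(m_j+1)\ge a\rho_j/2$. Thus $a\rho_j\le4\|x_{t_j}\|\le4R$. If it is doubled, then $\rho_j<\rho_{j-1}\le4R/a$, where $\rho_{-1}\le1$. If $m_j\ge2$, then \eqref{eq:rule} accepted $m_j$, so $\|x_{t_j}\|\le2a\rho_j$ and $\delta_j\le64\Gamma K^2M^2a^2\le a/2$. This proves (i) and (ii).

\emph{Predictor.} If $m_j\ge2$, Lemma~\ref{lem:window}(i) applies because $4KMa\le1$, and gives $|x|_{m_j}\le4Ma\rho_j\le\rho_j/(4K)$. Combining that lemma with \eqref{eq:free} and \eqref{eq:boundary},
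\[
\varepsilon_j^{(j)}\le2M\varepsilon_{j-1}^{(j)}+\frac{\delta_j}{4\Gamma}\le\Gamma d_{j-1}^2+\frac{d_j}2\le d_j.
\]
If $m_j=1$, the same bound follows from \eqref{eq:boundary} alone.

\emph{GN steps.} Suppose \eqref{eq:claim} holds for some $i\ge j$. Then
\[
|e^{(i)}|_{m_j-1}\le\frac{a\rho_j}{8\Gamma K}\le\min\Bigl\{1,\frac{\rho_j}{4K}\Bigr\}.
\]
On window $j$, the update \eqref{eq:update} uses $z=\xi^{(i)}$, which therefore satisfies the hypotheses of Lemma~\ref{lem:window}(ii). With $N:=2^{i+1-j}$, that lemma and \eqref{eq:boundary} give
\begin{align*}
\varepsilon_j^{(i+1)}&\le\Gamma\varepsilon_{j-1}^{(i+1)}+\tfrac12\bigl(\varepsilon_j^{(i)}\bigr)^2\\
&\le\Gamma d_{j-1}^{2N}+\tfrac12d_j^N\le d_j^N.
\end{align*}
Induction on $i$ proves \eqref{eq:claim}.
\end{proof}

It remains to measure the progress of the front. Define the increasing function
\begin{equation}\label{eq:Lambda}
\Lambda(t):=2(4/a)^pE(t)+\log_2\bigl(2(4R/a)^p(1+ht)\bigr).
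\end{equation}

\begin{lemma}\label{lem:count}
For every $j\ge0$, we have $j\le\Lambda(t_j)$.
\end{lemma}

\begin{proof}
The case $j=0$ is clear. For $r\ge1$ we claim that
\[
\log_2(2m_{r-1}/m_r)\le2(4/a)^p\bigl(E(t_r)-E(t_{r-1})\bigr).
\]
If window $r$ is doubled, the left side is zero. If it is short, Lemma~\ref{lem:pipe}(i) gives $1/m_r=h\rho_r^p\le h(4\sigma_{t_r}/a)^p$. The claim then follows from $\log_2w\le w$ and $hm_{r-1}\sigma_{t_r}^p\le E(t_r)-E(t_{r-1})$. Summing over $1\le r\le j$ yields
\[
j\le2(4/a)^pE(t_j)+\log_2(m_j/m_0).
\]
Finally, $m_j\le2m_{j-1}\le2t_j$ and $1/m_0\le h(4R/a)^p$.
\end{proof}

We can now state the general error bound. It does not use the decay condition \eqref{eq:decay}.

\begin{theorem}\label{thm:main}
Let the closed loop have order $p$, and let $0<a\le a_*$. For all integers $t\ge0$ and $i>\Lambda(t)$, the iteration \eqref{eq:rule}--\eqref{eq:update} satisfies
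\begin{align}
\max_{k\le t}\|e_k^{(i)}\|&\le\nu:=2^{-2^{i-\Lambda(t)}},\label{eq:prefix}\\
\|e^{(i)}\|_\infty&\le M\nu+(2M+1)\sigma_t.\label{eq:uniform}
\end{align}
\end{theorem}

\begin{proof}
Let $j\le i$. By the definition of $q_j$, there is $0\le r\le j$ with $q_j=\delta_r^{2^{j-r}}$. Lemma~\ref{lem:pipe}(iii) gives, on window $j$,
\begin{equation}\label{eq:origin}
\|e_k^{(i)}\|\le\rho_j\,\delta_r^{2^{i-r}}/(4\Gamma K).
\end{equation}
Since $a\rho_j\le4R\le4\Gamma K$, we also have
\begin{equation}\label{eq:scale}
\rho_j(a/2)^{2^s}/(4\Gamma K)\le2^{-2^s},\qquad s\ge0.
\end{equation}

\emph{Case $t_r\le t$.} Lemma~\ref{lem:count} gives $r\le\Lambda(t)$, so \eqref{eq:origin} is at most $\nu$. The same lemma gives $t_i>t$. Every $k\le t$ therefore lies in a window $j<i$ with $t_r\le t_j\le t$, which proves \eqref{eq:prefix}.

\emph{Case $t_r>t$.} If one of the windows $r+1,\ldots,j$ is short, Lemma~\ref{lem:pipe}(i) for the last such window gives $\rho_j\le4\sigma_t/a$. Then \eqref{eq:origin} is at most $\sigma_t$. Otherwise $\rho_j\le\rho_r$, and either $\delta_r=0$ or \eqref{eq:origin} is at most
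\[
\frac{\rho_r\delta_r}{4\Gamma K}=\frac{4KM^2\|x_{t_r}\|^2}{\rho_r}\le8KM^2a\,\sigma_t\le\sigma_t.
\]

\emph{Beyond the front.} The two cases give $\|e_k^{(i)}\|\le\nu+\sigma_t$ for $k\le t_i$. For $k\ge t_i$, \eqref{eq:free} gives
\begin{equation}\label{eq:tail}
\|e_k^{(i)}\|\le M\|e_{t_i}^{(i)}\|+(M+1)\sigma_{t_i}.
\end{equation}
Since $\sigma_{t_i}\le\sigma_t$, this proves \eqref{eq:uniform}.
\end{proof}

Under \eqref{eq:decay}, the energy grows at most logarithmically, and we obtain the following rates.

\begin{theorem}\label{thm:rates}
Let the closed loop have order $p$ and satisfy \eqref{eq:decay}, and let $0<a\le a_*$. There is a constant $C$, depending only on $p,M,L,R,D$, and $a$, with the following properties.

(i) For every $\gamma\in[0,1]$, including $\gamma=0$,
\[
\|e^{(i)}\|_\infty\le C\,2^{-i/C},\qquad i\ge0.
\]

(ii) With $i_0:=C\log_2(2+\min\{hT,1/\gamma\})$,
\[
\sup_{k\le T}\|e_k^{(i)}\|\le2^{-2^{i-i_0}},\qquad i>i_0.
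\]
Here $1/0:=\infty$, and $T=\infty$ is allowed if $\gamma>0$.
\end{theorem}

\begin{proof}
The constants $C_1,C_2,C_3\ge1$ below depend only on the listed quantities.

\emph{Linear rate.} By \eqref{eq:decay}, $E(t)\le D\ln(1+ht)$, so
\begin{equation}\label{eq:log}
\Lambda(t)\le C_1\log_2(2+ht).
\end{equation}
For $i\ge2C_1$, take the largest integer $t$ with $C_1\log_2(2+ht)\le i/2$. Then $3(1+ht)\ge2^{i/(2C_1)}$, and \eqref{eq:uniform} gives
\[
\|e^{(i)}\|_\infty\le M2^{-2^{i/2}}+(2M+1)(3D)^{1/p}2^{-i/(2pC_1)}.
\]
The bounds \eqref{eq:origin}--\eqref{eq:tail} hold for every $i$, and give $\|e^{(i)}\|_\infty\le M+(M+1)R$. This covers $i<2C_1$ and proves (i).

\emph{Finite horizon.} Statement (ii) with $hT$ in place of the minimum follows from \eqref{eq:prefix} and \eqref{eq:log}.

\emph{Positive margin.} Let $\gamma>0$. Comparing the sum with an integral and splitting it at $1/\gamma$ gives $E(\infty)\le D(1+\ln(1+1/\gamma))$. Put
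\[
i_1:=2(4/a)^pE(\infty)+\log_2\bigl(2(4R/a)^p/\gamma\bigr).
\]
Lemma~\ref{lem:count} gives $\gamma ht_r\ge2^{r-i_1}-1$. For $r\ge1$ we have $\rho_r^{-p}=hm_r\le2ht_r$. By \eqref{eq:decay}, both $\sigma_{t_r}^p$ and $(\sigma_{t_r}/\rho_r)^p$ are thus at most $2D\exp(1-2^{r-i_1})$. Hence
\[
\max\{\delta_r,\sigma_{t_r}\}\le C_2\exp(-2^{r-i_1}/p).
\]
Choose $C_3$ with $C_2\exp(-2^{C_3}/p)\le a/2$, and set $i_2:=i_1+C_3$. Then
\[
\max\{\delta_r,\sigma_{t_r}\}\le(a/2)^{2^{r-i_2}},\qquad r\ge i_2.
\]
The bound on $\delta_r$ also holds for $r<i_2$, because $\delta_r\le a/2$. For $i\ge i_2$, \eqref{eq:origin}--\eqref{eq:tail} now give
\[
\|e^{(i)}\|_\infty\le(2M+1)\,2^{-2^{i-i_2}}.
\]
Increasing $i_2$ by $\log_2(1+\log_2(2M+1))$ removes the prefactor. The resulting index is at most $C\log_2(2+1/\gamma)$.
\end{proof}

\begin{remark}
By Proposition~\ref{prop:class}(i), Theorem~\ref{thm:rates} applies with $\gamma>0$, uniformly on $\Omega\times\Theta$, whenever \cite[Theorem~3.3]{nc} does. No switch between iterations is needed. The threshold $a_*$ is the reciprocal of a polynomial in $M,L,R$ when $p=1$, whereas the clipping cap in \cite{nc} is exponentially small in $b$. If only $\sigma_t\to0$ is known, Theorem~\ref{thm:main} still gives convergence uniformly in the horizon, with $\Lambda(t)=o(t)$.
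\end{remark}

\subsection{Policy-Gradient Errors}
Without LES the infinite-horizon cost may diverge, so we consider $\mathcal J_T$. Let $\widehat\nabla_T^{(i)}$ be the value of \eqref{eq:grad} with $\xi^{(i)}$ in place of $x$. It costs one further scan.

\begin{corollary}
Under the hypotheses of Theorem~\ref{thm:main}, for $i>\Lambda(T)$,
\[
\|\widehat\nabla_T^{(i)}-\nabla_\theta\mathcal J_T\|\le C_g(T+1)^3\,\Gamma^{2\Lambda(T)+2}\,2^{-2^{i-\Lambda(T)}},
\]
where $C_g$ depends only on bounds for the first two derivatives of $l$ and $F$ on $\{\|z\|\le R+1\}\times\Theta$.
\end{corollary}

\begin{proof}
The times $0,\ldots,T$ meet at most $\Lambda(T)+1$ windows, all of index less than $i$. On each of them, $\xi^{(i)}$ satisfies the hypotheses of Lemma~\ref{lem:window}(ii), as shown in the proof of Lemma~\ref{lem:pipe}. Products of consecutive Jacobians along $\xi^{(i)}$ are therefore bounded by $P:=\Gamma^{\Lambda(T)+1}$. Letting $i\to\infty$ gives the same bound along $x$, so $\|\lambda_k\|=\mathcal O((T+1)P)$.

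Let $\nu$ be as in \eqref{eq:prefix} with $t=T$. The costate error satisfies $\zeta_k=\nabla F(\xi_k^{(i)})^\top\zeta_{k+1}+w_k$ with $\zeta_{T+1}=0$ and $\|w_k\|=\mathcal O((1+\|\lambda_{k+1}\|)\nu)$. Thus $\|\zeta_k\|=\mathcal O((T+1)^2P^2\nu)$. Each of the $T+1$ summands in \eqref{eq:grad} has an error of at most this order.
\end{proof}

Under \eqref{eq:decay}, gradient accuracy $\epsilon$ therefore takes $\mathcal O(\log(2+hT)+\log\log(T/\epsilon))$ scans, even when $\gamma=0$.

\subsection{Lower Bounds}
We first consider the clipped iteration of \cite{nc},
\[
\hat\xi_{k+1}^{(i+1)}=F(\hat\xi_k^{(i)})+B_k^{(i)}\bigl(\hat\xi_k^{(i+1)}-\hat\xi_k^{(i)}\bigr),
\]
with $\hat\xi_0^{(i)}=x_0$ and $\hat\xi_k^{(0)}=0$ for $k\ge1$. Every cap allowed by \cite[Theorem~3.3]{nc} gives $\|B_k^{(i)}\|\le1/2$.

\begin{proposition}\label{prop:clip}
Let $\|F(z)\|\le\|z\|$ for all $z$, and let $\|B_k^{(i)}\|\le1/2$. Then, for $i\le k/12$,
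\[
\|\hat\xi_k^{(i)}-x_k\|\ge\|x_k\|-(2/3)^{k/2}\|x_0\|.
\]
\end{proposition}

\begin{proof}
We have $\|\hat\xi_{k+1}^{(i+1)}\|\le\frac32\|\hat\xi_k^{(i)}\|+\frac12\|\hat\xi_k^{(i+1)}\|$. Induction on $i$ and $k$ gives $\|\hat\xi_k^{(i)}\|\le9^i(2/3)^k\|x_0\|$, and $9\le(3/2)^6$.
\end{proof}

Next, consider any deterministic method that knows $x_0$ and learns about $F$ only through evaluations. In each round it evaluates $F$ and any of its derivatives at $Q$ points chosen from the earlier answers. Computing $\xi^{(i)}$ on a horizon $T$ takes $i+1$ such rounds with $Q=T$.

\begin{theorem}\label{thm:lower}
There are absolute constants $M,L,R,D$ such that the following holds with $h=1$. For all $i,Q\ge1$ and every such method using $i$ rounds, there are smooth GAS systems of dimension $iQ+i+2$ of the following two kinds.

(i) The system has order $2$ and satisfies \eqref{eq:decay} with $\gamma=0$, and the method errs by at least $2^{-i}/10240$ at time $4^{i+1}-1$.

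(ii) The system is LES, has order $1$ and energy $E(\infty)=i+1$, and the method errs by at least $1$ at time $i+1$.
\end{theorem}

\begin{proof}
Fix smooth functions $\varphi,\chi:\R\to[0,1]$. Let $\varphi=0$ on $(-\infty,1/2]$ and $\varphi=1$ on $[1,\infty)$. Let $\chi$ have compact support in $(1/2,1)$ and equal $1$ on $[0.6,0.9]$. The orthonormal vectors $v_0,\ldots,v_i$ are chosen at the end.

\emph{The system for (i).} Write $x=(s,y)\in\R\times\R^{iQ+i+1}$ and $x_0=(1,0)$, and define
\begin{align*}
F(s,y)&:=\Bigl(\frac s{\sqrt{1+s^2}},\ \frac y{1+s^2+\|y\|^2}+\Psi(s,y)\Bigr),\\
\Psi(s,y)&:=\frac1{40}\sum_{j=0}^i8^{-j}\chi(2^js)\varphi_j(y)\,v_j,
\end{align*}
where $\varphi_0:=1$ and $\varphi_j(y):=\varphi(5120\cdot2^j\langle v_{j-1},y\rangle)$. The summands have disjoint supports, and their third derivatives are bounded by an absolute constant. Since $A=I$ and $\nabla^2F(0)=0$, condition (a) holds with $p=2$, $M=1$, $R=2$, and an absolute $L$. The origin is GAS: $s_k\to0$ from every initial state, $\Psi=0$ for $s\le2^{-i-1}$, and in that region $\|y_{k+1}\|\le\|y_k\|/(1+\|y_k\|^2)$.

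From $x_0$ we have $s_k=(k+1)^{-1/2}$. For $0<s\le1$,
\[
\|\Psi(s,y)\|\le\frac{s^3}5\le\frac s{\sqrt{1+s^2}}-\frac s{1+s^2}.
\]
Induction gives $\|y_k\|\le s_k$, so \eqref{eq:decay} holds with $D=2$. It also follows that the factor multiplying $y_k$ is at least $(k+1)/(k+3)$.

Let stage $j$ consist of the times with $4^j\le k+1<4^{j+1}$. Suppose $\varphi_j(y_k)=1$ throughout stage $j$, as is true for $j=0$. At least $4^j$ times of this stage have $\chi(2^js_k)=1$, and each adds $8^{-j}/40$ to $\langle v_j,y\rangle$. All other contributions are nonnegative. Over stages $j$ and $j+1$, the factors $(k+1)/(k+3)$ telescope to at least $1/256$. Hence, throughout stage $j+1$,
\begin{equation}\label{eq:signal}
\langle v_j,y_k\rangle\ge2^{-j}/10240,
\end{equation}
and so $\varphi_{j+1}(y_k)=1$ there. By induction, \eqref{eq:signal} holds for all $j\le i$.

\emph{The system for (ii).} Let $v_{-1}:=x_0$ be a unit vector orthogonal to $v_0,\ldots,v_i$, and define
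\[
F(x):=\sum_{j=0}^i\varphi(\langle v_{j-1},x\rangle)\,v_j.
\]
Then $F$ vanishes near the origin, $F^{i+2}\equiv0$, and $\|\nabla^2F\|\le\sup|\varphi''|$. The system is thus GAS and LES, and has order $1$. Its trajectory is $x_k=v_{k-1}$ for $k\le i+1$ and zero afterwards, so $E(\infty)=i+1$.

\emph{Choice of the vectors.} After the points of round $r$ are announced, choose $v_{r-1}$ orthogonal to the earlier vectors and to all points queried so far. In (i), use the $y$-components of these points. After round $i$, choose $v_i$ in the same way. The dimension is large enough for these choices.

In both systems, the summands with $j\ge r$ vanish near every point of round $r$. The answers in that round therefore depend only on vectors already chosen. In particular, replacing $v_i$ by $-v_i$ changes no answer. The two resulting states at the stated time differ by at least $2\cdot2^{-i}/10240$ in (i), by \eqref{eq:signal}, and by $2$ in (ii). The common output misses one of them by at least half that distance.
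\end{proof}

The constants in Theorems~\ref{thm:main} and~\ref{thm:rates} do not depend on the dimension. Among such bounds, the linear rate for $\gamma=0$ cannot be made superlinear, and the term $E(t)$ in \eqref{eq:Lambda} cannot be replaced by $o(E(t))$.

\section{Examples}
\subsection{A Saturated Integrator with Vanishing Margin}
Let $F(x)=x-h\tanh(\theta x+x^3)$, with $\theta\in[0,1]$, $h\le1/4$, and $x_0=1$. The map is odd, so it has order $2$ with $M=R=1$ and an absolute $L$. Since $s/4\le\tanh s\le s$ on $[0,2]$, the sequence $w_k:=x_k^{-2}$ satisfies
\[
\tfrac h2(1+\theta w_k)\le w_{k+1}-w_k\le6h(1+\theta w_k).
\]
The left inequality gives $w_k\ge(1+h\theta/2)^{(k-1)/2}(1+hk/2)$, and hence \eqref{eq:decay} with $D=3$ and $\gamma=\theta/8$. By Theorem~\ref{thm:rates}, accuracy $\epsilon$ on every horizon takes
\[
\mathcal O\bigl(\log(2+\min\{1/\theta,1/\epsilon\})+\log\log(1/\epsilon)\bigr)
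\]
iterations, uniformly in $h$ and $\theta$.

The right inequality gives $w_k\le1+12hk$ as long as $1+12hk\le1/\theta$. By Proposition~\ref{prop:clip}, for small $\theta$ and $\epsilon$ and long horizons, the clipped iteration with cap at most $1/2$ needs at least a constant times $h^{-1}\min\{1/\theta,\epsilon^{-2}\}$ iterations. The dependence on $1/\theta$ thus improves exponentially even for $\theta>0$, where \cite{nc} applies.

\subsection{The Lossless Lorenz-96 System}
The nonlinear example of \cite{nc} has the form
\begin{equation}\label{eq:cayley}
\begin{aligned}
F(x)&=U(x)\bigl(x+h\pi(x)\bigr),\\
U(x)&=\bigl(I-\tfrac h2W(x)\bigr)^{-1}\bigl(I+\tfrac h2W(x)\bigr),
\end{aligned}
\end{equation}
where $W$ is linear and skew-symmetric and $\pi$ is a saturated damping law. Fix $\Omega$ and the parameter box, and let $h\to0$. By \cite[Proposition~4.1]{nc}, $\|F(z)\|\le\|z\|$ and
\[
\|x_0\|-c_1hk\le\|x_k\|\le(1-c_2h)^k\|x_0\|,
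\]
with $c_1,c_2>0$ independent of $h$. Since $U-I=hW(I-\frac h2W)^{-1}$, we also have $\nabla^2F=\mathcal O(h)$ on bounded sets. Theorem~\ref{thm:rates} with $p=1$ gives $\mathcal O(1)+\log_2\log_2(1/\epsilon)$ iterations, uniformly in $h$ and $T$. By Proposition~\ref{prop:clip}, on long horizons and for $x_0\ne0$, the clipped iteration with cap at most $1/2$ needs order $1/h$ iterations to reach the error $\|x_0\|/4$.

\subsection{An Underactuated Lossless System}
In \eqref{eq:cayley}, take $h=1$, $x=(z_1,z_2)$, and
\[
W(x)=\begin{bmatrix}0&z_1\\-z_1&0\end{bmatrix},\qquad\pi(x)=\begin{bmatrix}0\\u(x)\end{bmatrix}.
\]
For every smooth $u$ with $u(0)=0$, the first row of $A$ is $(1,0)$. Hence no policy is admissible in the sense of \cite{nc}.

Let $u=-\kappa z_2$ with $0<\kappa<2$. Then $\|F(x)\|^2=z_1^2+(1-\kappa)^2z_2^2$, and a nonzero state on the line $z_2=0$ leaves that line in one step. The origin is therefore GAS by the invariance principle. The center manifold is $z_2=-z_1^2/\kappa+\mathcal O(z_1^3)$, with reduced map
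\[
z_1\mapsto z_1-(1/\kappa-1/2)z_1^3+\mathcal O(z_1^4).
\]
Proposition~\ref{prop:class}(ii) applies although $\nabla^2F(0)\ne0$. For each such $\kappa$, accuracy $\epsilon$ on every horizon takes $\mathcal O(\log(1/\epsilon))$ iterations, while a trajectory on the center manifold takes order $\epsilon^{-2}$ steps to settle to that level.

\section{CONCLUSIONS}
An expanding window globalizes the parallel GN state pass at the cost of one scan per iteration. For closed loops of order $p$ with matching decay, it converges at a horizon-independent linear rate without LES. With an exponential margin, the time to reach doubly exponential convergence is logarithmic in the inverse margin and independent of the sampling period, for fixed derivative and decay bounds.

The analysis requires a power-bounded linearization, so nontrivial Jordan blocks on the unit circle are not covered. The threshold $a_*$ is explicit but conservative, and we report no numerical experiments. The black-box lower bounds concern deterministic methods in growing dimension. Whether a faster rate is possible in fixed dimension remains open.

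\begin{thebibliography}{99}
\bibitem{bellen} A. Bellen and M. Zennaro, ``Parallel algorithms for initial-value problems for difference and differential equations,'' \emph{J. Comput. Appl. Math.}, vol.~25, pp.~341--350, 1989.
\bibitem{lim} Y. H. Lim, Q. Zhu, J. Selfridge, and M. F. Kasim, ``Parallelizing non-linear sequential models over the sequence length,'' in \emph{ICLR}, 2024.
\bibitem{danieli} F. Danieli, M. Sarabia, X. Suau, P. Rodr\'iguez, and L. Zappella, ``DeepPCR: Parallelizing sequential operations in neural networks,'' in \emph{NeurIPS}, 2023.
\bibitem{blelloch} G. E. Blelloch, ``Prefix sums and their applications,'' Tech. Rep. CMU-CS-90-190, 1990.
\bibitem{gonzalez24} X. Gonzalez, A. Warrington, J. T. H. Smith, and S. W. Linderman, ``Towards scalable and stable parallelization of nonlinear RNNs,'' in \emph{NeurIPS}, 2024.
\bibitem{gonzalez25} X. Gonzalez, L. Kozachkov, D. M. Zoltowski, K. L. Clarkson, and S. W. Linderman, ``Predictability enables parallelization of nonlinear state space models,'' in \emph{NeurIPS}, 2025.
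\bibitem{lu} Z. Lu \emph{et al.}, ``Towards a modern theory of time parallelization for nonlinear ODEs,'' arXiv:2612.35749, 2026.
\bibitem{tanoh} I. C. Tanoh and S. W. Linderman, ``Parallel Broyden methods for efficiently evaluating nonlinear state space models,'' arXiv:2611.13523, 2026.
\bibitem{nc} A. Nguyen and L. Cui, ``Parallel policy-gradient method for parameter optimization of nonlinear feedback controllers,'' arXiv:2609.14114, 2026.
\bibitem{klus} S. Klus, T. Sahai, C. Liu, and M. Dellnitz, ``An efficient algorithm for the parallel solution of high-dimensional differential equations,'' arXiv:1003.5238, 2010.
\bibitem{zhou} H. Zhou and M. Sugiyama, ``Parallel simulation for log-concave sampling and score-based diffusion models,'' arXiv:2412.07435, 2024.
\bibitem{sanders} J. A. Sanders, F. Verhulst, and J. Murdock, \emph{Averaging Methods in Nonlinear Dynamical Systems}, 2nd ed. Springer, 2007.
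\bibitem{nemirovski} A. Nemirovski, ``On parallel complexity of nonsmooth convex optimization,'' \emph{J. Complexity}, vol.~10, pp.~451--463, 1994.
\bibitem{carr} J. Carr, \emph{Applications of Centre Manifold Theory}. Springer, 1981.
\bibitem{kuznetsov} Y. A. Kuznetsov, \emph{Elements of Applied Bifurcation Theory}, 3rd ed. Springer, 2004.
\end{thebibliography}
\end{document}
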